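\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{\Large Solving the Bomber Problem Region by Region}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} In the doubly-continuous Bomber Problem, the optimal allocation $K(x,t)$ and survival probability $P(x,t)$ are known exactly when the ammunition $x$ is at most twice the spend-it-all boundary $f_u(t)$. Here $u$ is the probability of surviving a counterattack. We give a recursion, free of maximization, which produces $K$ and $P$ in successive regions together with the exact boundaries of these regions. For every $0\le u<1$ we prove it valid in at least five regions, which cover $x\le 11f_u(t)$, and in a number of regions that tends to infinity as $t\to0$. For $u\ge2/3$ it solves the problem at every state and shows that $K(x,t)$ is strictly increasing in $x$. It follows, for every $u$, that the known formula $K(x,t)=(x+f_u(t))/2$ holds if and only if $f_u(t)\le x\le3f_u(t)$.}

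\section{INTRODUCTION}

In the Bomber Problem of \citet{Klinger68}, an aircraft carrying an amount $x$ of ammunition must survive for a further time $t$ while enemies arrive according to a Poisson process of rate 1. If it fires an amount $y$ at an enemy, it survives that encounter with probability
\[
a(y)=1-ve^{-y},\qquad v=1-u,\quad 0\le u<1.
\]
Both $x$ and $t$ are continuous. Let $P(x,t)$ be the optimal survival probability and put $Q(x,t)=e^tP(x,t)$. By \citet[][Corollary~2.2]{BGRS}, $Q$ is continuous and is the only locally bounded solution of
\begin{equation}\label{int}
Q(x,t)=1+\int_0^t\max_{0\le y\le x}a(y)Q(x-y,s)\,ds.
\end{equation}
An optimal allocation $K(x,t)$ is a maximizer of $a(y)Q(x-y,t)$ over $0\le y\le x$. Write
\[
B(t)=\int_0^te^{us}\,ds,\qquad f(t)=f_u(t)=\log(1+1/B(t)).
\]
\citet[][Theorem~2.1]{Bartroff11} solved (\ref{int}) for $x\le2f(t)$, finding $K=x$ for $x\le f(t)$ and $K=(x+f(t))/2$ for $f(t)<x\le2f(t)$. For larger $x$, \citet[][Theorem~3.1]{BGS} found the first-order behavior of $K$ as $t\to0$ with $x$ of order $|\log t|$. In that limit they observed a sequence of regions, each carried into the preceding one by an optimal shot.

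Theorem~\ref{thm} below turns this limiting picture into an exact solution, in which each region is obtained from the preceding ones by one inversion and one integration. For all $u$ and $t$ this extends the solution from $x\le2f(t)$ to at least $x\le11f(t)$. As $t\to0$ it reaches $x$ of order $t^{-1/2}|\log t|$, and for $u\ge2/3$ it reaches every state. Corollary~\ref{cor1} determines exactly where Bartroff's second formula holds, and Corollary~\ref{cor2} extends the spend-it-all theorem to several encounters.

Like \citet{Bartroff11}, we construct a candidate and verify (\ref{int}). The construction resembles the method of steps for delay equations. The main difficulty is to show that the first-order condition has only one root, and we do this by comparison arguments for $\partial^2Q/\partial x^2$.

These arguments also bear on the monotonicity conjectures. That $K$ decreases in $t$ and $x-K$ increases in $x$ was proved by \citet{Samuel70} for discrete ammunition and by \citet{BGRS} in the present setting. The remaining conjecture, [B], is that $K$ increases in $x$. \citet{Simons90} related it to log-concavity of $P(\cdot,t)$, and \citet{Kamihigashi17} found counterexamples when time and ammunition are both discrete. We obtain [B] for $x\le25f(t)/3$ whatever the value of $u$, and at every state when $u\ge2/3$. For $u<2/3$ we prove neither [B] nor the validity of the recursion on the whole quadrant.

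\section{Results}

Fix any $0<T<\infty$ and consider states with $x\ge0$ and $0<t\le T$. The subscripts $x$ and $t$ denote partial derivatives in the first and second argument. We define curves $x_1(t)<x_2(t)<\cdots$ and sets
\[
D_j=\{(x,t):x\le x_j(t)\},\qquad R_1=D_1,\qquad R_{j+1}=D_{j+1}\setminus D_j.
\]
To start, let
\begin{equation}\label{start}
x_1=f,\qquad K(x,t)=x\quad\mbox{and}\quad Q(x,t)=1+a(x)B(t)\quad\mbox{on }R_1.
\end{equation}
Given $Q$ on $D_j$, put
\begin{equation}\label{k}
k(z,t)=\log\left(v+v\,\frac{Q(z,t)}{Q_x(z,t)}\right),\qquad x_{j+1}(t)=x_j(t)+k(x_j(t),t),
\end{equation}
and define $K$ and $Q$ on $D_{j+1}\setminus R_1$ by
\begin{align}
K(z+k(z,t),t)&=k(z,t),\qquad 0<z\le x_j(t),\label{K}\\
Q(x,t)&=1+\frac{a(x)}{e^x-1}+\int_{f^{-1}(x)}^ta(K(x,s))\,Q(x-K(x,s),s)\,ds.\label{Q}
\end{align}
Thus $k(z,t)$ is the shot that leaves $z$ in reserve, and the integrand in (\ref{Q}) uses $Q$ only on $D_j$. Finally, let
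\[
\vartheta=\arcsin\frac{\sqrt v}{2\cosh(f(T)/2)}<\frac\pi6,\qquad
J=\begin{cases}\lfloor\pi/\vartheta\rfloor-1,&0\le u<2/3,\\ \infty,&2/3\le u<1.\end{cases}
\]
Then $J\ge5$ always, and $\pi/\vartheta\sim\pi/\sqrt{vT}$ as $T\to0$.

\begin{theorem}\label{thm}
Let $0\le u<1$ and $0<t\le T$.
\begin{enumerate}
\item[(i)] For every positive integer $j\le J$, the recursion (\ref{start})--(\ref{Q}) is well defined on $D_j$. There $e^{-t}Q$ is the optimal survival probability and $K$ is the unique optimal allocation. Moreover $x_2=3f$, and $x_j\ge(8j-7)f/3$ for $2\le j\le J$. In particular, the recursion covers all states with $x\le11f(t)$, and it covers all states if $u\ge2/3$.
\item[(ii)] $K$ and $P$ are real analytic in each $R_j$, $j\le J$. For $j<J$, the function $K(\cdot,t)$ is of class $C^{j-1}$ near $x_j(t)$ but has no $j$th derivative there.
\item[(iii)] $K$ is strictly increasing in $x$ on $D_j$ whenever $j\le1+\pi/(2\vartheta)$, and in particular on $D_4$. If $u\ge2/3$, then
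\[
0<K_x(x,t)\le\frac{2K(x,t)}{2x+K(x,t)}\qquad\mbox{for all }x>f(t).
\]
\end{enumerate}
\end{theorem}

The first steps can be written out. On $R_1$ we have $k(z,t)=z+f(t)$. Hence $x_2=3f$ and $K=(x+f(t))/2$ on $R_2$, where the integrand in (\ref{Q}) is the square of
\[
r(x,s)=\sqrt{1+B(s)}-ve^{-x/2}\sqrt{B(s)}.
\]
These are the formulas of \citet{Bartroff11}, on a region twice as wide. The curve $x_3$ and the allocation in $R_3$ then follow from (\ref{k}) and (\ref{K}) with
\[
k(z,t)=\log\frac{e^z/(e^z-1)+\int_{f^{-1}(z)}^t\sqrt{1+B(s)}\,r(z,s)\,ds}{e^{-z}/(e^z-1)+e^{-z/2}\int_{f^{-1}(z)}^t\sqrt{B(s)}\,r(z,s)\,ds},\qquad f(t)<z\le3f(t).
\]

\noindent\textit{Proof.} Here $K$ and $Q$ denote the functions produced by the recursion; Step~2 identifies them with the optimal ones. Let
\[
\ell(y)=a'(y)/a(y),\qquad g(p)=p(1+p).
\]
The function $\ell$ decreases from $\infty$ to $0$ on $(\log v,\infty)$, satisfies $\ell'=-g(\ell)$, and has inverse $p\mapsto\log(v+v/p)$. Also
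\begin{equation}\label{eps}
\frac{(\ell(y)-\ell(y'))^2}{g(\ell(y))}=\frac{ve^y(e^{-y}-e^{-y'})^2}{a(y')^2}.
\end{equation}
Functions written without arguments are evaluated at $(x,t)$, and we put
\[
z=x-K,\qquad H=a(K)Q(z,t),\qquad p=Q_x/Q=\ell(k),\qquad q=\ell(K).
\]

\medskip
\noindent\textit{Step 1: adding a region.} Consider the following properties of stage $j$:
\begin{equation}\label{hyp}
x_j'<0,\qquad Q\in C^2(D_j),\qquad Q_x>0,\quad k>K,\quad k\ge f,\quad k_t<0,\quad k_x\le1\quad\mbox{on }D_j.
\end{equation}
They hold for $j=1$. Suppose that they hold for $j$ and that
\begin{equation}\label{fold}
k_x>-1\quad\mbox{on }D_j.
\end{equation}
We show that stage $j+1$ is well defined and satisfies (\ref{hyp}).

By (\ref{fold}), $z\mapsto z+k(z,t)$ is an increasing diffeomorphism of $[0,x_j(t)]$ onto $[f(t),x_{j+1}(t)]$. So (\ref{K}) defines a $C^1$ function $K\ge f$ on $E=\{f(t)\le x\le x_{j+1}(t)\}$, with
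\begin{equation}\label{Kx}
1-K_x=\frac1{1+k_x(z,t)}>0,\qquad K_t=\frac{k_t(z,t)}{1+k_x(z,t)}<0.
\end{equation}
Differentiating (\ref{k}) gives $x_{j+1}'=(1+k_x(x_j,t))x_j'+k_t(x_j,t)<0$. Hence $D_{j+1}$ is closed under decreasing $x$ or $t$, and (\ref{Q}) makes sense. The new $K$ and $Q$ agree with the old ones on $D_j$.

On $R_1$ we have $H=a(x)e^{ut}$, and $B(f^{-1}(x))=1/(e^x-1)$. Therefore (\ref{start}) and (\ref{Q}) say that
\begin{equation}\label{QH}
Q(x,t)=1+\int_0^tH(x,s)\,ds.
\end{equation}
Since $\ell(K)=p(z,t)$ on $E$ and $z=0$ on $R_1$, on both sets
\begin{equation}\label{Hx}
H_x=qH,\qquad H_t=a(K)Q_t(z,t)\qquad(x>0).
\end{equation}
Thus $H$ is $C^2$ on each of $R_1$ and $E$, and $C^1$ on their union. Split the integral in (\ref{QH}) at $t_0=f^{-1}(x)$ and differentiate twice. The boundary terms cancel, so $Q\in C^2(D_{j+1})$ and $Q_x=\int_0^tqH\,ds$. By (\ref{Kx}), $q(x,\cdot)$ is nondecreasing. Hence $0<p<q$, which gives $k>K$, and so $k\ge f$ on $E$. Further,
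\begin{equation}\label{pt}
Qp_t=H(q-p)>0,
\end{equation}
which gives $k_t<0$.

Now let
\[
W=(Q_{xx}+Q_x)/Q=g(p)(1-k_x),
\]
which vanishes on $R_1$. For $t>t_0$, (\ref{Hx}) gives $(QW)_t=H_{xx}+H_x=Hg(q)(1-K_x)$. Combining this with (\ref{pt}), we get for fixed $x$, for $t>t_0$ and for any $C^1$ function $F$,
\begin{equation}\label{cmp}
\frac{\partial}{\partial t}\Bigl\{Q\,[W-F(p)]\Bigr\}=H\Bigl[g(q)(1-K_x)-F(p)-F'(p)(q-p)\Bigr].
\end{equation}
Taking $F=0$ shows that $W\ge0$, that is, $k_x\le1$. This proves (\ref{hyp}) for $j+1$. Since $k(0,t)=f(t)$, and $k(z,t)=K$ on $E$, we also have
\begin{equation}\label{gap1}
k\le x+f\quad\mbox{on }D_{j+1},\qquad K<k\le2K\quad\mbox{on }E.
\end{equation}

\medskip
\noindent\textit{Step 2: optimality.} Suppose that stage $j$ has been constructed and satisfies (\ref{fold}). For any $x>0$, and for $\zeta<x$ with $(\zeta,t)\in D_j$,
\begin{equation}\label{sign}
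\frac{\partial}{\partial\zeta}\log[a(x-\zeta)Q(\zeta,t)]=\ell(k(\zeta,t))-\ell(x-\zeta)\quad\mbox{has the sign of}\quad x-\zeta-k(\zeta,t).
\end{equation}
The last expression is strictly decreasing in $\zeta$. So for $(x,t)\in D_j$ the function $a(x-\zeta)Q(\zeta,t)$ has the unique maximizer $\zeta=z$ in $[0,x]$, and by (\ref{QH}), $Q$ satisfies (\ref{int}) on $D_j$.

Given $(x,t)\in D_j$, let $\Delta(s)=\sup_{0\le\zeta\le x}|Q(\zeta,s)-e^sP(\zeta,s)|$ for $0<s\le t$. This function is bounded, and $\Delta(s)\le\int_0^s\Delta$ because $0\le a\le1$. Gronwall's inequality gives $\Delta=0$. Hence $Q=e^tP$ on $D_j$, and $K$ is the unique optimal allocation there.

\medskip
\noindent\textit{Step 3: condition (\ref{fold}) for arbitrary $u$.} Let $J_0=\lfloor\pi/\vartheta\rfloor-1$, and put $\gamma_j=\tan\vartheta\cot j\vartheta$ for $1\le j\le J_0$. Then $1=\gamma_1>\gamma_2>\cdots>\gamma_{J_0}\ge-1$. For $j<J_0$,
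\begin{equation}\label{cheb}
(1+\gamma_j)(1-\gamma_{j+1})=\frac{\sin(j+1)\vartheta}{\cos\vartheta\,\sin j\vartheta}\cdot\frac{\sin j\vartheta}{\cos\vartheta\,\sin(j+1)\vartheta}=\frac1{\cos^2\vartheta}.
\end{equation}
We claim that, for $j\le J_0$,
\begin{equation}\label{low1}
k_x\ge\gamma_j\mbox{ on }D_j,\quad\mbox{with strict inequality if }j\ge2.
\end{equation}
This holds for $j=1$. Assume it for some $j<J_0$, so that Step~1 applies. On $E$ we use (\ref{eps}), (\ref{gap1}) and $K\ge f(T)$ to get
\[
\frac{(q-p)^2}{g(q)}\le\frac{(\ell(K)-\ell(2K))^2}{g(\ell(K))}\le\frac{ve^{-K}(1-e^{-K})^2}{(1-e^{-2K})^2}=\frac v{4\cosh^2(K/2)}\le\sin^2\vartheta.
\]
Take $F=(1-\gamma_{j+1})g$. By (\ref{cheb}) and (\ref{Kx}),
\[
F(p)+F'(p)(q-p)=(1-\gamma_{j+1})[g(q)-(q-p)^2]\ge\frac{g(q)}{1+\gamma_j}\ge g(q)(1-K_x).
\]
So by (\ref{cmp}), the inequality $W<F(p)$, which holds on $R_1$, persists for $t>t_0$. This is (\ref{low1}) for $j+1$. In particular, (\ref{fold}) holds for all $j\le J_0$.

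\medskip
\noindent\textit{Step 4: condition (\ref{fold}) for every $j$ when $u\ge2/3$.} Let $\xi(x)=3x/2+1/8$. We show by induction that
\begin{equation}\label{two}
k_x\le\frac{2k}{2x+k}\quad\mbox{on }D_j,\qquad k_x\ge\frac{1-e^{-k}}{\xi(x)}\quad\mbox{on }D_j\setminus R_1.
\end{equation}
On $R_1$ we have $k_x=1$ and $k\ge2x$, so this holds for $j=1$. Assume it for $j$. Then $k_x>0$ on $D_j$, and Step~1 constructs stage $j+1$. Fix $x>0$ and consider $t\ge t_0$.

For the upper bound, let $\phi(y)=2y/(2x+y)$, and define $F$ by $F(\ell(y))=g(\ell(y))(1-\phi(y))$ for $0<y\le2x$. By (\ref{gap1}), both $K$ and $k$ lie in this range. The function $F$ is convex, since
\[
F''(\ell(y))=2(1-\phi(y))+\frac{(1+2\ell(y))\phi'(y)-\phi''(y)}{g(\ell(y))}>0.
\]
The induction hypothesis and (\ref{Kx}) give
\begin{equation}\label{Kup}
K_x\le2K/(2z+3K)=\phi(K).
\end{equation}
Hence $g(q)(1-K_x)\ge F(q)\ge F(p)+F'(p)(q-p)$. At $t_0$ we have $k=2x$, so $W=F(p)=0$. Thus (\ref{cmp}) gives $W\ge F(p)$, which is the upper bound on $D_{j+1}$.

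In particular $k/x$ is nonincreasing in $x$. For $z\le\zeta\le x$ we therefore have $\zeta/k(\zeta,t)\ge z/K$, and so $k_x(\zeta,t)\le K/(z+K/2)$. Integrating over $\zeta$ gives
\begin{equation}\label{gap2}
0<k-K\le\frac{K^2}{z+K/2}\quad\mbox{on }E.
\end{equation}

For the lower bound, take instead the convex quadratic
\[
F(p)=g(p)-\frac{p-up^2/v}{\xi(x)},\quad\mbox{for which}\quad F(\ell(y))=g(\ell(y))\left(1-\frac{1-e^{-y}}{\xi(x)}\right).
\]
We must show that $W\le F(p)$. Let $L_{y'}$ be the tangent line to $F$ at $\ell(y')$. The leading coefficient of $F$ is $1+u/(v\xi(x))$. So by (\ref{eps}), the inequality $g(\ell(y))(1-\lambda)\le L_{y'}(\ell(y))$ is equivalent to
\begin{equation}\label{star}
\lambda\,\xi(x)-(1-e^{-y})\ge(u+v\xi(x))\,\frac{e^y(e^{-y}-e^{-y'})^2}{a(y')^2}.
\end{equation}
Lemma~\ref{lem} below proves (\ref{star}) in the three cases (a)--(c) that we need.

At $t_0$ we have $k=2x$ and $W=0$, so case (a) gives $W\le L_x(p)$. While $(x,t)\in R_2$ we have $2x/3\le K\le x$ and $K_x=1/2$. Case (b), together with (\ref{cmp}) applied to the linear function $L_x$, then gives $W\le L_x(p)\le F(p)$ throughout $R_2$.

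Beyond $R_2$ we have $z>f(t)$, so $K=k(z,t)\le2z$ by (\ref{gap1}). The induction hypothesis and (\ref{Kx}) give
\[
K_x\ge\frac{1-e^{-K}}{\xi(z)+1-e^{-K}}.
\]
By (\ref{gap2}), case (c) applies with $y=K$ and $y'=k$. It shows that the right side of (\ref{cmp}) is nonpositive, so $W\le F(p)$ persists. This proves (\ref{two}) for all $j$.

\medskip
\noindent\textit{Step 5: conclusion.} Steps 1--4 prove the first two sentences of (i). Since $\gamma_2=(1-\tan^2\vartheta)/2\ge1/3$, (\ref{low1}) gives $k(x_2,t)\ge2f+2f/3=8f/3$. Also $k(x_{j+1},t)>K(x_{j+1},t)=k(x_j,t)$. Hence $x_j\ge3f+8(j-2)f/3$, which completes (i).

Part (iii) follows from (\ref{Kx}), (\ref{low1}), (\ref{two}) and (\ref{Kup}), because $\gamma_{j-1}\ge0$ when $(j-1)\vartheta\le\pi/2$.

For (ii), let $K_j$, $H_j$, $Q_j$, $k_j$ denote the restrictions to $R_j$. Suppose that $x_j$ is analytic and that $Q_j$ extends analytically across the curves bounding $R_j$, as is true for $j=1$. Then $x_{j+1}$ is analytic, and by (\ref{fold}) and the inverse function theorem, $K_{j+1}$ and $H_{j+1}$ extend analytically across the curves bounding $R_{j+1}$. Since $x_j'<0$, so does
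\[
Q_{j+1}(x,t)=Q_j(x,x_j^{-1}(x))+\int_{x_j^{-1}(x)}^tH_{j+1}(x,s)\,ds.
\]
It remains to show that $K_{j+1}-K_j$ vanishes to order exactly $j$ on the curve $x=x_j(t)$. For $j=1$ this difference is $(f(t)-x)/2$. Assume the claim for $j$, where $j+2\le J$. By (\ref{Hx}), $H_{j+1}-H_j$ vanishes on that curve to order exactly $j+1$. Hence
\[
Q_{j+1}-Q_j=\int_{x_j^{-1}(x)}^t(H_{j+1}-H_j)\,ds
\]
vanishes to order exactly $j+2$, and $k_{j+1}-k_j$ to order exactly $j+1$. The maps $z+k_j(z,t)$ and $z+k_{j+1}(z,t)$ have positive derivative at $x_j(t)$. So the difference of their inverses, which is $K_{j+2}-K_{j+1}$, vanishes to order exactly $j+1$ at $x_{j+1}(t)$.\qed

\begin{lemma}\label{lem}
Let $0<v\le1/3$ and $x,y>0$. Then (\ref{star}) holds in each of the following cases:
\begin{enumerate}
\item[(a)] $y=2x$, $y'=x$ and $\lambda=1$;
\item[(b)] $2x/3\le y\le x$, $y'=x$ and $\lambda=1/2$;
\item[(c)] $z=x-y\ge y/2$, $\;0<y'-y\le y^2/(z+y/2)$ and $\lambda=(1-e^{-y})/(\xi(z)+1-e^{-y})$.
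\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Write $\xi=\xi(x)$. In each case $y'\le4x/3<\xi$, so $1-\xi\le e^{-y'}$. It follows that $(1-v(1-\xi))/(1-ve^{-y'})^2$ increases with $v$. We may therefore take $v=1/3$, and the right side of (\ref{star}) becomes
\begin{equation}\label{rhs}
3(2+\xi)\,e^y(e^{-y}-e^{-y'})^2/(3-e^{-y'})^2.
\end{equation}

(a) With $\psi=1-e^{-x}$, the claim is $\xi-\psi(2-\psi)\ge3(2+\xi)\psi^2/(2+\psi)^2$. This simplifies to $\xi\ge2\psi+\psi^2/2$. The function $2\psi+\psi^2/2-3x/2$ is largest at $\psi=(\sqrt3-1)/2$, where it equals $0.115\ldots<1/8$.

(b) Let $\delta=x-y\in[0,y/2]$. Since $3y/4-1+e^{-y}\ge\frac34\log\frac43-\frac14>-\frac1{16}$, the left side of (\ref{star}) is at least $3\delta/4$. Since $2+\xi\le9(1+y)/4$, the quantity (\ref{rhs}) is at most
\[
\frac34(2+\xi)e^{-y}(1-e^{-\delta})^2\le\frac{3\delta}4\cdot\frac94\cdot(1+y)e^{-y/2}\cdot e^{-y/2}(1-e^{-y/2})\le\frac{3\delta}4\cdot\frac94\cdot\frac2{\sqrt e}\cdot\frac14\le\frac{3\delta}4.
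\]

(c) Let $w=e^{-y}$, $\psi=1-w$ and $\delta=y'-y$. Write $z=(n+1/2)y$ with $n\ge0$, so that $\delta\le y/(n+1)$. The left side of (\ref{star}) equals $\psi(3y/2-\psi)/(\xi(z)+\psi)$. From $1/(1-e^{-\delta})\ge1/\delta+1/2$ we get
\[
\frac{3-we^{-\delta}}{1-e^{-\delta}}=\frac{3-w}{1-e^{-\delta}}+w\ge\frac{bn+c}y,
\]
where $b=2+\psi$ and $c=2+2y+\psi(1-y/2)$. So it suffices to prove that
\begin{equation}\label{quad}
G\,(bn+c)^2\ge6\left(\tfrac32yn+\alpha\right)\left(\tfrac32yn+\beta\right),\qquad\alpha=\tfrac34y+\tfrac18+\psi,\quad\beta=\tfrac94y+\tfrac{17}8,
\end{equation}
where
\begin{align*}
G&=\frac{\psi(3y-2\psi)}{wy^2}=\frac{3y(e^y-1)-4(\cosh y-1)}{y^2}\\
&=1+\frac{3y}2+\frac{y^2}3+\frac{y^3}8+\frac{7y^4}{360}+\frac{y^5}{240}+\frac{y^6}{2016}+\cdots
\end{align*}
has only positive Taylor coefficients.

We first compare the coefficients of $n^2$, by showing that
\begin{equation}\label{lead}
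Gb^2\ge27y^2/2\qquad\mbox{for all }y>0.
\end{equation}
The tangent to $\sinh$ at $\sigma=\log(2+\sqrt5)$ gives
\[
2\sinh\frac{y+\log3}2\ge4+\sqrt5\,(y+\log3-2\sigma)>\sqrt5\,y,
\]
because $2\sigma-\log3<1.7887<4/\sqrt5$. Hence
\[
\frac9{b^2}\le1+\frac{6w}{(3-w)^2}=1+\frac1{2\sinh^2((y+\log3)/2)}\le1+\frac2{5y^2}.
\]
So (\ref{lead}) holds if $G\ge3y^2/2+3/5$, and this in turn holds if
\[
h(y):=\frac2{5y^2}+\frac3{2y}+\frac y8+\frac{7y^2}{360}+\frac{y^3}{240}+\frac{y^4}{2016}\ge\frac76.
\]
The function $h$ is convex, with $h(2.4)>1.18$ and $|h'(2.4)|<0.001$. Thus $h>1.17$ on $(0,10]$, while $h>y/8>7/6$ for $y>10$. This proves (\ref{lead}).

Suppose that $y\ge3/2$. By (\ref{lead}) and $c\ge b(1+y/2)$, the left side of (\ref{quad}) is at least $6[\frac32y(n+1)+\frac34y^2]^2$. By the arithmetic--geometric mean inequality, the right side is at most $6[\frac32y(n+1)+\frac{13}8]^2$. Since $\frac34y^2\ge\frac{27}{16}>\frac{13}8$, (\ref{quad}) follows.

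Suppose finally that $y\le3/2$. We compare the two remaining coefficients in (\ref{quad}), using $G\ge1+3y/2+y^2/3$. Here $y/2\le\psi\le4/5$ and $c\ge2+2y$. Together with $y^3\ge2y^2-y$, these give
\[
2Gbc-9y(\alpha+\beta)\ge8-6y-\tfrac{22}3y^2+6y^3\ge8-12y+\tfrac{14}3y^2>0.
\]
For the constant terms we use
\[
c^2\ge(1+y)[4+4y+2\psi(2-y)],\qquad6\beta\le\tfrac{27}2(1+y),\qquad\psi-\tfrac23y\le\tfrac13-\tfrac23\log\tfrac32<\tfrac1{15}.
\]
These give
\begin{align*}
\frac{Gc^2-6\alpha\beta}{1+y}&\ge\tfrac{37}{16}-\tfrac18y+\tfrac{22}3y^2+\tfrac43y^3-\psi\left(\tfrac{19}2-4y+3y^2\right)\\
&\ge1.6-6.2y+9.8y^2-\tfrac23y^3\\
&\ge1.6-6.2y+8.8y^2>0.
\end{align*}
This proves (\ref{quad}).\qed

\bigskip

The following two consequences hold for every $0\le u<1$, and include states beyond those reached by the recursion.

\begin{corollary}\label{cor1}
If $x\ge f(t)$, then every optimal allocation satisfies $K(x,t)\le(x+f(t))/2$, with equality if and only if $x\le3f(t)$.
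\end{corollary}

\noindent\textit{Proof.} Theorem~\ref{thm} covers $x\le3f(t)$. Let $x>3f(t)$, and suppose that an optimal allocation $y=x-z$ has $y\ge(x+f(t))/2$, that is, $y\ge z+f(t)$. By (\ref{sign}), $z>f(t)$.

Since $a$ is log-concave, $a(\eta+\delta)\ge a(\eta)a(z+\delta)/a(z)$ for $0\le\eta\le z$ and $\delta>0$. So (\ref{int}) gives
\[
Q(z+\delta,t)-1\ge\frac{a(z+\delta)}{a(z)}\,(Q(z,t)-1).
\]
Also $Q(z,t)>1+a(z)B(t)$. Indeed, the integrand in (\ref{int}) at $(z,s)$ is at least $a(z)e^{us}$, and strictly larger when $(z,s)\in R_2$. The lower right derivative of $\log Q(\cdot,t)$ at $z$ is therefore at least
\[
\ell(z)\left(1-\frac1{Q(z,t)}\right)>\frac{a'(z)B(t)}{1+a(z)B(t)}=\ell(z+f(t))\ge\ell(y).
\]
Hence a slightly smaller shot than $y$ does strictly better, a contradiction.\qed

\begin{corollary}\label{cor2}
Let $j\le J$ be a positive integer, for example any $j\le5$, and suppose that the first encounter occurs in state $(x,t)$ with $0<t\le T$. An optimal policy is certain to have no ammunition left after the $j$th encounter, should it occur, if and only if $x\le x_j(t)$. In particular, it spends everything within two encounters if and only if $x\le3f(t)$.
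\end{corollary}

\noindent\textit{Proof.} Put $x_0=0$. If $x\le x_j(t)$, then by Theorem~\ref{thm} the amount held back is at most $x_{j-1}(t)$, and hence at most $x_{j-1}(s)$ for every $0<s<t$. If $x>x_j(t)$, then by (\ref{sign}) the amount held back exceeds $x_{j-1}(t)$. It then exceeds $x_{j-1}(s)$ for all $s$ in some interval $(t-\epsilon,t)$, in which the next enemy arrives with positive probability. Induction on $j$ completes the proof.\qed

\end{document}
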